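\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Mat}[2]{\textnormal{M}_{#1}(#2)}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bL}{\mathbf{L}}
\newcommand{\TV}[1]{\left\|#1\right\|_{\mathrm{TV}}}
\newcommand{\cn}[1]{\|#1\|_{\mathrm{c}}}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

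\title{On Sums of Random Operator-Valued Matrices: Total Variation and the Optimal Rate in the Central Limit Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the normalized sum of $N$ independent and free copies of a centered selfadjoint random operator-valued matrix of fixed size over a tracial $W^*$-probability space. Under a fourth moment condition, the expected total variation distance between its analytical distribution and that of the operator-valued semicircular limit is $O(N^{-1/2})$. The bound holds uniformly over all selfadjoint polynomials of bounded degree in the sum, and it needs no regularity of the limit. Both the order and the moment condition are optimal. For the $\Mat{d}{\C}$-valued distributions we obtain $O(N^{-1/2}\log N)$.
\end{abstract}

\section{Introduction}

Block random matrices with a random variance profile model multiantenna channels whose statistics drift slowly. As the blocks grow, such a matrix is replaced by a $d\times d$ matrix over a non-commutative probability space with classical random coefficients. Diaz \cite{Diaz} called these objects random operator-valued matrices and proved a central limit theorem for them. It says that if $\bZ$ is selfadjoint and centered, its coefficients have all moments, and $\bZ^{(1)},\bZ^{(2)},\ldots$ are independent and free copies of $\bZ$, then the mean $\Mat{d}{\C}$-valued moments of
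\begin{equation}\label{Eq:Sum}
\bS_N=\frac{\bZ^{(1)}+\cdots+\bZ^{(N)}}{\sqrt N}
\end{equation}
converge to those of an operator-valued semicircular element $\bY$.

What one computes from such a model are integrals of bounded functions against the analytical distribution $F^{p(\bS_N)}$ of some polynomial $p$ in $\bS_N$. It is therefore natural to measure the error in total variation. For tracial $W^*$-probability spaces we prove that
\begin{equation}\label{Eq:Intro}
\EE\sup_{\deg p\le q}\TV{F^{p(\bS_N)}-F^{p(\bY)}}\le C(d,q)\,\frac{\beta}{\sqrt N}.
\end{equation}
Here $p$ runs over the selfadjoint polynomials with arbitrary matrix coefficients, and $\beta$ is the power $3/4$ of a standardized fourth moment of $\bZ$. The summands may be discrete, the covariance may be degenerate, and $F^{p(\bY)}$ may have atoms or an unbounded density. The theorem in \cite{Diaz} is algebraic and does not need a trace. Ours does, as Example \ref{Ex:Trace} shows.

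For non-random scalar summands much is known. Bercovici and Voiculescu \cite{BV} discovered that densities converge in the free central limit theorem, and Wang \cite{Wang} extended this to finite variance. The order $N^{-1/2}$ in total variation is due to Chistyakov and G\"otze \cite{CG}; see also \cite{DJ}, and \cite{MaS} for the Kolmogorov distance. For non-random operator-valued summands, Speicher \cite{Sp07} and Mai and Speicher \cite{MS13} estimated Cauchy transforms. The closest work is that of Banna and Mai \cite{BM}. They obtained the order $N^{-1/2}$ for Cauchy transforms at a fixed point, and deduced the order $N^{-1/14}$ in the L\'evy distance and Kolmogorov bounds for polynomials. C\'ebron, Fathi and Mai \cite{CFM} obtained the order $N^{-1/2}$ in the non-commutative $2$-Wasserstein distance. None of these distances controls total variation.

Our method is to restore the free cumulants of $\bS_N$ one order at a time. The cumulants of order at most $k$ define a probability measure whose Cauchy transform is algebraic, of degree polynomial in $k$. Hence the difference of two consecutive measures changes sign only polynomially many times. Its mass on any interval is exponentially small in $k$, so the total variations can be summed. In this way we never have to describe the singularities of the limit.

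Several ingredients have precedents. In one scalar variable, small perturbations of the semicircular cumulants were shown to define measures in \cite{BV}. The semicircular case of Proposition \ref{Prop:Existence} goes back to \cite{HRS}. Extracting bounds from the imaginary part of that equation is standard, see \cite{AEK}, and our injectivity argument is adapted from Helton, Klep and McCullough \cite{HKM}. Lemma \ref{Lemma:Burgers} is a form of Voiculescu's complex Burgers equation \cite{Voi}. Algebraicity was used to prove regularity of distributions in \cite{SS,And}.

The next two sections fix the setting. Sections \ref{Section:Cauchy} and \ref{Section:CLT} state the results, Section \ref{Section:Examples} discusses their sharpness, and Section \ref{Section:Proofs} contains the proofs.

\section{Notation and Setting}

Except in Example \ref{Ex:Trace}, $\calA$ is a von Neumann algebra with a faithful normal tracial state $\varphi$, large enough to contain the free families that we use. We write $E=\mathrm{id}\otimes\varphi:\Mat{d}{\calA}\to\Mat{d}{\C}$ and $\tau=\tr_d\circ E$, where $\tr_d$ is the normalized trace. The expectation on the classical probability space $(\Omega,\mathcal F,\mathbb P)$ is $\EE$. We put $\Im B=(B-B^*)/2\ii$ and $\Mat{m}{\C}^\pm=\{B\mid\pm\Im B>0\}$. A norm without a subscript is the operator norm.

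For a signed measure $\nu$ on $\R$ let $\TV{\nu}=|\nu|(\R)$. For a measure $M$ with values in the Hermitian matrices let $\TV{M}=\sup_v\TV{v^*Mv}$, where $v$ runs over the unit vectors. Both norms are lower semicontinuous under vague convergence. We also use the function
\[
\Lambda(t)=t\log(\mathrm{e}+1/t),\qquad \Lambda(0)=0.
\]
It is increasing and concave, so $\Lambda(ct)\le c\Lambda(t)$ for $c\ge1$.

A word $w=\alpha_1\cdots\alpha_k$ has letters in $\{1,\ldots,r\}$, length $|w|=k$ and reversal $w^*=\alpha_k\cdots\alpha_1$. The tuple $s=(s_1,\ldots,s_r)$ is a free family of standard semicircular elements. For free cumulants and operator-valued free probability we refer to \cite{NS,MS17}.

\section{Definitions}

\begin{definition}
For a selfadjoint $\bX\in\Mat{d}{\calA}$, the $\Mat{d}{\C}$-valued analytical distribution is the measure $M^{\bX}(J)=E(1_J(\bX))$. The analytical distribution is $F^{\bX}=\tr_d M^{\bX}$. If $\bX$ is random, the corresponding mean distributions are $\EE M^{\bX}$ and $\EE F^{\bX}$.
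\end{definition}

\begin{definition}
For $q\ge1$, let $\mathcal P_q$ be the set of selfadjoint sums of monomials $B_0XB_1\cdots XB_k$, where $k\le q$, $B_i\in\Mat{d}{\C}$ and $X$ is a selfadjoint indeterminate. We put
\[
\Delta_q(\bX,\bY)=\sup_{p\in\mathcal P_q}\TV{F^{p(\bX)}-F^{p(\bY)}},\qquad
\Delta^M_q(\bX,\bY)=\sup_{p\in\mathcal P_q}\TV{M^{p(\bX)}-M^{p(\bY)}}.
\]
\end{definition}

These are suprema of norm continuous functions of $(\bX,\bY)$, so they are measurable in all our applications. Clearly $\Delta_q\le\Delta_q^M\le2$.

\begin{definition}
A centered selfadjoint random operator-valued matrix is an element $\bZ=\sum_{i=1}^n a_i\otimes\bZ_i$, where $a=(a_1,\ldots,a_n)$ is a real random vector and the $\bZ_i\in\Mat{d}{\calA}$ are selfadjoint with $E(\bZ_i)=0$. Free copies of $\bZ$ are elements $\bZ^{(j)}=\sum_i a_i^{(j)}\otimes\bZ_i^{(j)}$, where each $a^{(j)}$ has the law of $a$ and the families $(\bZ^{(j)}_i)_i$ are copies of $(\bZ_i)_i$ that are free over $\Mat{d}{\C}$. The copies are independent if the vectors $a^{(j)}$ are independent.
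\end{definition}

After taking real and imaginary parts, these are the notions of \cite{Diaz} without the integrability assumption. To avoid trivialities we assume that $\bZ$ is not almost surely zero.

\begin{definition}\label{Def:Standard}
Suppose that $\EE\|\bZ\|^2<\infty$. Expand $\bZ$ in a basis of the Hermitian matrices. Its coordinates are random selfadjoint elements of $\calA$, and $\EE\varphi(yy')$ is an inner product on their real span. Let $\xi_1,\ldots,\xi_r$ be an orthonormal basis of this span. Then $r\le d^2$ and almost surely $\bZ=\sum_\alpha b_\alpha\otimes\xi_\alpha$, with non-random Hermitian matrices $b_\alpha$. We define
\[
\|\bZ\|_*=\max_{c\in\R^r,\,|c|=1}\Big\|\sum_\alpha c_\alpha\xi_\alpha\Big\|,\qquad \bY=\sum_\alpha b_\alpha\otimes s_\alpha .
\]
\end{definition}

The random variable $\|\bZ\|_*$ does not depend on the bases. It is bounded by a constant multiple of $\|\bZ\|$, and $\EE\|\bZ\|_*^2\ge1$. The element $\bY$ is semicircular over $\Mat{d}{\C}$ with covariance $B\mapsto\sum_\alpha b_\alpha Bb_\alpha=\EE E(\bZ B\bZ)$. Thus it is the limit found in \cite{Diaz}.

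\begin{definition}
An array is a family $\kappa=(\kappa_w)_{|w|\ge2}$ of complex numbers that is invariant under cyclic rotations of $w$ and satisfies $\kappa_{w^*}=\overline{\kappa_w}$. We put
\[
\cn{\kappa}=\sum_w4^{|w|}|\kappa_w|.
\]
Let $\sigma$ be the array with $\sigma_{\alpha\alpha}=1$ and all other entries zero. We call $\kappa$ admissible if $\cn{\kappa-\sigma}\le1$. For $k\ge1$, the truncation $\kappa^{(k)}$ agrees with $\kappa$ on words of length at most $k$ and with $\sigma$ on longer words. In particular $\kappa^{(1)}=\sigma$.
\end{definition}

Since $\varphi$ is a trace, the free cumulants of a tuple $x=(x_1,\ldots,x_r)$ of centered selfadjoint elements form an array $\kappa(x)$. We have $\kappa(s)=\sigma$. Truncations and convex combinations of admissible arrays are admissible.

\section{Matrix-Valued Cauchy Transform of Admissible Arrays}\label{Section:Cauchy}

Fix Hermitian matrices $b_0,b_1,\ldots,b_r\in\Mat{m}{\C}$. For $G\in\Mat{m}{\C}^-$ put $P=-\Im G$ and
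\[
\rho(G)=\max_{1\le\alpha\le r}\|P^{-1/2}Gb_\alpha P^{1/2}\|,\qquad \calU=\{G\in\Mat{m}{\C}^-\mid\rho(G)<3\}.
\]
For $w=\alpha_1\cdots\alpha_k$ write $(Gb)_w=Gb_{\alpha_1}\cdots Gb_{\alpha_k}$. Then $\|P^{-1/2}(Gb)_wP^{1/2}\|\le\rho(G)^{|w|}$. Hence, if $\cn\kappa<\infty$, the series
\[
R_\kappa(G)=\sum_{w=\alpha_1\cdots\alpha_k}\kappa_w\,b_{\alpha_1}Gb_{\alpha_2}\cdots Gb_{\alpha_k}
\]
converges locally uniformly on the open set $\calU$. Let $K_\kappa(G)=G^{-1}+R_\kappa(G)$. The next proposition provides a Cauchy transform for every admissible array, without assuming that the array comes from operators.

\begin{proposition}\label{Prop:Existence}
Let $\kappa$ be admissible. For each $B\in\Mat{m}{\C}^+$, the equation $K_\kappa(G)=B$ has exactly one solution $G=G_\kappa(B)$ in $\calU$. This solution is holomorphic in $B$, the derivative of $K_\kappa$ at $G$ is invertible, and
\[
\rho(G)\le2,\qquad\|G\|\le\|(\Im B)^{-1}\|.
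\]
If $\kappa=\kappa(x)$, then $G_\kappa(B)=E\big((B-\sum_{\alpha\ge1}b_\alpha\otimes x_\alpha)^{-1}\big)$.
\end{proposition}

The norm bound and the identity $BG=\I+R_\kappa(G)G$ give $\ii yG_\kappa(\ii y\I-b_0)\to\I$ as $y\to\infty$. By the Nevanlinna representation there is a positive matrix-valued measure $M_\kappa$ of total mass $\I$ such that
\[
G_\kappa(z\I-b_0)=\int_\R\frac{\dif M_\kappa(t)}{z-t},\qquad z\in\C^+.
\]
Let $F_\kappa=\tr_mM_\kappa$.

\begin{proposition}\label{Prop:Truncation}
There is a constant $C_m$, depending only on $m$, such that for every admissible $\kappa$ and every $k\ge1$,
\[
\TV{F_\kappa-F_{\kappa^{(k)}}}\le C_m\cn{\kappa-\kappa^{(k)}},\qquad
\TV{M_\kappa-M_{\kappa^{(k)}}}\le C_m\Lambda\big(\cn{\kappa-\kappa^{(k)}}\big).
\]
\end{proposition}

Since $C_m$ does not depend on $b_0,\ldots,b_r$, we may let these matrices tend to infinity. This is how we reach polynomials.

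\begin{theorem}\label{Thm:Stability}
Let $x=(x_1,\ldots,x_r)$ be centered selfadjoint elements of $\calA$ with $\delta=\cn{\kappa(x)-\sigma}<\infty$. Let $\Pi\in\Mat{d}{\C}\otimes\C\langle X_1,\ldots,X_r\rangle$ be selfadjoint of degree at most $q$. Then
\[
\TV{F^{\Pi(x)}-F^{\Pi(s)}}\le C\delta,\qquad\TV{M^{\Pi(x)}-M^{\Pi(s)}}\le C\Lambda(\delta),
\]
where $C$ depends only on $d$, $q$ and $r$.
\end{theorem}

\section{Central Limit Theorem}\label{Section:CLT}

Our main result is part (a) of the following theorem. The other two parts identify the moment conditions.

\begin{theorem}\label{Thm:CLT}
Let $\bZ$ be a centered selfadjoint random operator-valued matrix over a tracial $W^*$-probability space. Let $\bS_N$ be the normalized sum \eqref{Eq:Sum} of independent and free copies of $\bZ$, and let $q\ge1$.
\begin{itemize}
\item[(a)] Suppose that $\EE\|\bZ\|^4<\infty$ and put $\beta=(\EE\|\bZ\|_*^4)^{3/4}$. Then for all $N\ge1$,
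\[
\EE\,\Delta_q(\bS_N,\bY)\le C\frac{\beta}{\sqrt N},\qquad
\EE\,\Delta^M_q(\bS_N,\bY)\le C\Lambda\Big(\frac{\beta}{\sqrt N}\Big),
\]
where $C$ depends only on $d$ and $q$.
\item[(b)] Suppose that $\EE\|\bZ\|^2<\infty$. Then $\Delta_q^M(\bS_N,\bY)\to0$ almost surely. Moreover, $\sqrt N\Delta_q(\bS_N,\bY)$ is bounded in probability if and only if $\EE\|\bZ\|^4<\infty$.
\item[(c)] If $\EE\|\bZ\|^2=\infty$, then no subsequence of $(\EE F^{\bS_N})_N$ is tight.
\end{itemize}
\end{theorem}

By convexity of the norms, the bounds in (a) also hold for the mean distributions of $p(\bS_N)$, uniformly in $p\in\mathcal P_q$. We do not know whether the logarithm in the second bound is needed. It does not affect the moments, and in the tracial setting we recover the theorem of \cite{Diaz} in the following form.

\begin{corollary}\label{Cor:Moments}
In the setting of Theorem \ref{Thm:CLT}, suppose that $a$ has moments of all orders. Then $\EE\|E(\bS_N^k)-E(\bY^k)\|=O(N^{-1/2})$ for every $k\ge1$.
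\end{corollary}

The estimate behind Theorem \ref{Thm:CLT} is pointwise in $\omega$, so it also applies to dependent coefficients. The limit is then random.

\begin{corollary}\label{Cor:Mixture}
Let $\bZ^{(j)}$ be free copies of $\bZ$ such that $(a^{(j)})_j$ is stationary and square integrable, with invariant $\sigma$-algebra $\mathcal I$. Let $\mathbf H(\omega)$ be semicircular over $\Mat{d}{\C}$ with covariance $B\mapsto\EE\big(E(\bZ^{(1)}B\bZ^{(1)})\mid\mathcal I\big)(\omega)$. Then $\Delta_q^M(\bS_N,\mathbf H)\to0$ almost surely for every $q$.
\end{corollary}

For instance, take Hadamard products $\bZ^{(j)}=A^{(j)}\circ\bX^{(j)}$, where $\varphi(\bX_{i,k}\bX_{k',l})=\delta_{i,l}\delta_{k,k'}$. Then $\mathbf H$ is the semicircular mixture of \cite{Diaz} whose mixing matrix has entries $\EE(|A^{(1)}_{i,k}|^2\mid\mathcal I)^{1/2}$.

Finally, keeping more cumulants gives approximations of any order. Each of them is computed from a polynomial matrix equation.

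\begin{corollary}\label{Cor:Higher}
In the setting of Theorem \ref{Thm:CLT}, let $k\ge2$ and suppose that $\EE\|\bZ\|^{k+1}<\infty$. Let $\kappa_N$ be the random array of free cumulants of $N^{-1/2}\sum_{j\le N}\xi^{(j)}$, where $\xi^{(j)}$ is the copy of $\xi$ given by $\bZ^{(j)}$. Take $b_0=0$ and $b_1,\ldots,b_r$ as in Definition \ref{Def:Standard}. Almost surely, $\kappa_N$ is admissible for large $N$ and
\[
\big\|F^{\bS_N}-F_{\kappa_N^{(k)}}\big\|_{\mathrm{TV}}=O\big(N^{-(k-1)/2}\big).
\]
\end{corollary}

\section{Examples}\label{Section:Examples}

Voiculescu's inequality \cite{Voi} states that $\|\sum_jy_j\|\le\max_j\|y_j\|+2(\sum_j\varphi(y_j^2))^{1/2}$ for free centered selfadjoint $y_j$. Applied to the coordinates of $\bS_N$, it gives
\begin{equation}\label{Eq:Norm}
\|\bS_N\|^2\le\frac{C_d}{N}\sum_{j=1}^N\|\bZ^{(j)}\|^2 .
\end{equation}

\begin{example}
The order $N^{-1/2}$ is optimal, even for the mean distribution. Let $\bZ=a\otimes(\I\otimes x)$, where $a$ is bounded, $\varphi(x)=0$ and $c=\EE(a^3)\varphi(x^3)\ne0$. The third moments of $\EE F^{\bS_N}$ and $F^{\bY}$ are $c/\sqrt N$ and $0$. By \eqref{Eq:Norm}, all these measures live on a fixed interval $[-T,T]$. Thus $\TV{\EE F^{\bS_N}-F^{\bY}}\ge|c|T^{-3}N^{-1/2}$.
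\end{example}

In the next two examples $a$ is uniform on $[1,2]$. We put $v=(\EE a^2)^{1/2}$ and $v_N=(N^{-1}\sum_{j\le N}(a^{(j)})^2)^{1/2}$. The law of $v_N$ has no atoms.

\begin{example}
The degree has to be bounded. Let $\bZ=a\otimes\operatorname{diag}(s_1,s_2)$. Then $\bS_N$ is distributed as $(v_N/v)\bY$. Together with $\Mat{2}{\C}$, each of $\bS_N$ and $\bY$ generates a copy of the factor $\Mat{2}{L(\mathbb F_2)}$. Almost surely they therefore define different extreme traces on the universal $C^*$-algebra generated by $\Mat{2}{\C}$ and a selfadjoint element of norm at most $4$. Different extreme traces are at norm distance $2$, and polynomials are dense. Hence $\sup_q\Delta_q(\bS_N,\bY)=2$ almost surely for every $N$.
\end{example}

\begin{example}\label{Ex:Trace}
The theorem fails for general states. Let $\ell$ be the creation operator of a unit vector on the full Fock space, with the vacuum state. Let $\bZ=a\otimes\left(\begin{smallmatrix}0&\ell^*\\ \ell&0\end{smallmatrix}\right)$. A linear combination of creation operators is again a creation operator, so
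\[
F^{\bS_N}=\tfrac12\delta_0+\tfrac14(\delta_{v_N}+\delta_{-v_N}),\qquad F^{\bY}=\tfrac12\delta_0+\tfrac14(\delta_{v}+\delta_{-v}).
\]
Thus $\TV{\EE F^{\bS_N}-F^{\bY}}=1$ for every $N$, although all the mean moments converge.
\end{example}

\section{Proofs of the Main Results}\label{Section:Proofs}

We begin with two lemmas for Proposition \ref{Prop:Existence}. In both, $\kappa$ is admissible and
\[
\calO=\{G\in\calU\mid\Im K_\kappa(G)>0\}.
\]

\begin{lemma}\label{Lemma:Apriori}
Let $G\in\calO$, $P=-\Im G$ and $B=K_\kappa(G)$. Then $\rho(G)\le2$, $P\ge G(\Im B)G^*$ and $\|G\|\le\|(\Im B)^{-1}\|$.
\end{lemma}

\begin{proof}
Since $\kappa_{w^*}=\overline{\kappa_w}$, the series for $R_\kappa(G)^*$ is that for $R_\kappa(G)$ with $G^*$ in place of $G$. Replacing the factors one at a time, we get
\[
G\,\Im R_\kappa(G)\,G^*=-\sum_{|u|,|v|\ge1}\kappa_{uv^*}(Gb)_u\,P\,((Gb)_v)^*.
\]
Also $G\,\Im(G^{-1})\,G^*=P$. Put $T_u=P^{-1/2}(Gb)_uP^{1/2}$, with $T_u=\I$ for the empty word. Adding the two identities and separating the first letters of $u$ and $v$ gives
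\begin{equation}\label{Eq:Ward}
\I=P^{-1/2}G(\Im B)G^*P^{-1/2}+\sum_{\alpha,\alpha'}T_\alpha W_{\alpha,\alpha'}T_{\alpha'}^*,\qquad
W_{\alpha,\alpha'}=\sum_{|u|,|v|\ge0}\kappa_{\alpha uv^*\alpha'}T_uT_v^*.
\end{equation}
A word $w$ can be written as $\alpha uv^*\alpha'$ in $|w|-1$ ways, and $\|T_u\|\le3^{|u|}$. Hence the Hermitian block matrix $W=(W_{\alpha,\alpha'})$ satisfies
\[
\|W-\I\|\le\sum_w(|w|-1)3^{|w|-2}|\kappa_w-\sigma_w|\le\tfrac12\cn{\kappa-\sigma}\le\tfrac12.
\]
So the sum over $\alpha,\alpha'$ in \eqref{Eq:Ward} is at least $\frac12\sum_\alpha T_\alpha T_\alpha^*$, which proves the first two claims. If $y$ is the least eigenvalue of $\Im B$, then $y\|G\|^2\le\|P\|\le\|G\|$. This proves the third.
\end{proof}

\begin{lemma}\label{Lemma:Proper}
If $G_n\in\calO$ and $K_\kappa(G_n)\to B\in\Mat{m}{\C}^+$, then a subsequence of $(G_n)$ converges to a point of $\calO$.
\end{lemma}

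\begin{proof}
By Lemma \ref{Lemma:Apriori} we may assume that $G_n\to G\in\Mat{m}{\C}$. The same lemma shows that $(G_nb)_w$ has spectral radius at most $2^{|w|}$, and hence so does $(Gb)_w$. The theorem of Berger and Wang \cite{BW} states that, for a finite family of matrices with products $T_w$,
\[
\lim_{l\to\infty}\max_{|w|=l}\|T_w\|^{1/l}=\limsup_{l\to\infty}\max_{|w|=l}\operatorname{spr}(T_w)^{1/l},
\]
where $\operatorname{spr}$ is the spectral radius. Thus there is $l$ such that $\|(Gb)_w\|<3^l$ whenever $|w|=l$. The same holds for $G_n$ when $n$ is large. Cutting words into blocks of length $l$, we get $\|(G_nb)_w\|\le C3^{|w|}$ for all $w$ and all large $n$.

It follows that $R_\kappa(G_n)$ is bounded, and so is $G_n^{-1}=K_\kappa(G_n)-R_\kappa(G_n)$. Therefore $G$ is invertible. Passing to the limit in Lemma \ref{Lemma:Apriori} gives $-\Im G\ge G(\Im B)G^*>0$, and then $\rho(G)\le2$. Hence $G\in\calU$ and $K_\kappa(G)=B$.
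\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{Prop:Existence}}]
We first show that $K_\kappa$ is injective on $\calO$. Let $G_1,G_2\in\calO$ have the same image $B$. For $t\in\R$ put
\[
V_t=\begin{pmatrix}\I&t\I\\0&\I\end{pmatrix},\qquad
\widehat G_t=V_t^{-1}(G_1\oplus G_2)V_t=\begin{pmatrix}G_1&t(G_1-G_2)\\0&G_2\end{pmatrix}.
\]
Define $\widehat\calU$ and $\widehat K_\kappa$ as before, using the coefficients $b_\alpha\oplus b_\alpha\in\Mat{2m}{\C}$. The matrix $V_t$ commutes with these coefficients and with $B\oplus B$. So $\widehat K_\kappa(\widehat G_t)=B\oplus B$ whenever $\widehat G_t\in\widehat\calU$. The set of such $t$ is open and contains $0$. It is closed by Lemma \ref{Lemma:Proper} in size $2m$. Hence $\Im\widehat G_t<0$ for all real $t$, which forces $G_1=G_2$.

An injective holomorphic map from an open subset of $\C^n$ to $\C^n$ has invertible derivative everywhere, and is biholomorphic onto an open set \cite[Ch.~I]{Range}. Thus $K_\kappa(\calO)$ is open. It is closed in $\Mat{m}{\C}^+$ by Lemma \ref{Lemma:Proper}. It is non-empty, because $-\ii y\I\in\calO$ for small $y>0$. By connectedness it equals $\Mat{m}{\C}^+$. The two bounds come from Lemma \ref{Lemma:Apriori}.

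Now let $\kappa=\kappa(x)$, $\bX=\sum_{\alpha\ge1}b_\alpha\otimes x_\alpha$ and $G(B)=E((B-\bX)^{-1})$. The $\Mat{m}{\C}$-valued $R$-transform of $\bX$ is the series $R_\kappa$, so $G(B)^{-1}+R_\kappa(G(B))=B$ when $\|B^{-1}\|$ is small \cite[Ch.~9]{MS17}. Since $yG(\ii y\I)\to-\ii\I$, we have $G(\ii y\I)\in\calU$ for large $y$. So $G=G_\kappa$ near such a point $\ii y\I$, and then on all of $\Mat{m}{\C}^+$ by analyticity.
\end{proof}

The proof of Proposition \ref{Prop:Truncation} needs four more lemmas. The first one compares two arrays on intervals. Intervals may be unbounded or consist of a single point.

\begin{lemma}\label{Lemma:Burgers}
Let $\kappa,\tilde\kappa$ be admissible and $\varepsilon=\sum_w2^{|w|}|\tilde\kappa_w-\kappa_w|$. For every interval $J$, unit vector $v$ and $z\in\C^+$,
\[
|F_{\tilde\kappa}(J)-F_\kappa(J)|\le\varepsilon,\qquad
\big|v^*\big(G_{\tilde\kappa}(z\I-b_0)-G_\kappa(z\I-b_0)\big)v\big|\le\frac{m\varepsilon}{\Im z}.
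\]
\end{lemma}

\begin{proof}
For an array $\theta$ with $\cn\theta<\infty$, define a holomorphic function on $\calU$ by
\[
\Phi_\theta(G)=\sum_w\frac{\theta_w}{|w|}\tr_m(Gb)_w .
\]
Cyclic invariance of $\theta$ gives $D\Phi_\theta(G)[H]=\tr_m(HR_\theta(G))$. Hence $DR_\theta(G)$ is a Hessian, and so it is symmetric for the bilinear form $\tr_m(HH')$. The map $H\mapsto-G^{-1}HG^{-1}$ is also symmetric.

Take $\theta=\tilde\kappa-\kappa$ and $G_t=G_{\kappa+t\theta}(B)$ for $0\le t\le1$. The map $\mathcal J=DK_{\kappa+t\theta}(G_t)$ is symmetric and invertible. By the implicit function theorem and uniqueness in $\calU$, the matrix $G_t$ is smooth in $(t,B)$, with
\[
\partial_tG_t=-\mathcal J^{-1}[R_\theta(G_t)],\qquad D_BG_t[H]=\mathcal J^{-1}[H].
\]
Therefore
\[
\tr_m(H\,\partial_tG_t)=-\tr_m\big(\mathcal J^{-1}[H]\,R_\theta(G_t)\big)=-D_B\big(\Phi_\theta(G_t)\big)[H].
\]
Integrating in $t$ we obtain
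\begin{equation}\label{Eq:Gradient}
\tr_m\big(H(G_{\tilde\kappa}(B)-G_\kappa(B))\big)=-Dh(B)[H],\qquad h(B)=\int_0^1\Phi_\theta(G_t)\dif t.
\end{equation}
The function $h$ is holomorphic on $\Mat{m}{\C}^+$. Since $\rho(G_t)\le2$, we have $|\tr_m(G_tb)_w|\le2^{|w|}$, and so $|h|\le\varepsilon/2$.

Take $H=\I$ in \eqref{Eq:Gradient}. If $t_1<t_2$ are not atoms of either measure, Stieltjes inversion gives
\[
(F_{\tilde\kappa}-F_\kappa)((t_1,t_2))=\frac1\pi\lim_{y\downarrow0}\Im\big[h((t_2+\ii y)\I-b_0)-h((t_1+\ii y)\I-b_0)\big].
\]
This is at most $\varepsilon/\pi$ in modulus. The indicator of any interval is a pointwise limit of indicators of such intervals, so the first bound follows. For the second, take $H=vv^*$ and apply Cauchy's estimate to $\zeta\mapsto h(z\I-b_0+\zeta H)$ on the disc $|\zeta|<\Im z$.
\end{proof}

We say that a holomorphic function $f$ on a connected open subset of $\C$ has \emph{degree at most $D$} if $Q(z,f(z))\equiv0$ for some irreducible polynomial $Q$ of total degree at most $D$. Such a $Q$ involves its second variable, and by irreducibility $Q(z,\cdot)\not\equiv0$ for every $z$. We use two elementary facts.
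\begin{itemize}
\item The function $f$ continues analytically along every path that avoids a set of at most $2D^2$ \emph{exceptional points}. These are the zeros of the leading coefficient and of the discriminant of $Q(z,\cdot)$.
\item If $f\not\equiv0$, then $Q(z,0)\not\equiv0$, so $f$ has at most $D$ zeros.
\end{itemize}

\begin{lemma}\label{Lemma:Bezout}
Let $V\subset\C$ be open and connected, and let $u:V\to\C^n$ be holomorphic. Consider $n$ polynomial equations in $(z,u)$ of degree at most $k$. Suppose that, for each fixed $z\in V$, the point $u(z)$ is an isolated solution. Then every linear combination $f$ of the coordinates of $u$ has degree at most $k^n$.
\end{lemma}

\begin{proof}
Holomorphic functions on $V$ form an integral domain, so the graph of $u$ lies in one irreducible component $\Gamma$ of the solution set. The fibres of $\Gamma$ over $V$ have isolated points, so $\Gamma$ is a curve. B\'ezout's inequality \cite{Heintz} bounds the sum of the degrees of all components by $k^n$. A linear map does not increase the degree \cite{Heintz}. Hence the closure of the image of $\Gamma$ under $(z,u)\mapsto(z,f)$ is an irreducible plane curve of degree at most $k^n$.
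\end{proof}

In the next two lemmas, $\nu$ and $\tilde\nu$ are probability measures on $\R$ whose Cauchy transforms $g$ and $\tilde g$ have degree at most $D$ on $\C^+$. The suprema run over all intervals.

\begin{lemma}\label{Lemma:Signs}
We have $\TV{\tilde\nu-\nu}\le19D^6\sup_J|\tilde\nu(J)-\nu(J)|$.
\end{lemma}

\begin{proof}
Remove from $\R$ the exceptional points of $g$ and $\tilde g$, of which there are at most $4D^2$. Let $J$ be one of the remaining open intervals. Both functions continue from above to a connected neighbourhood $V$ of $J$ that is invariant under conjugation. Put $g^\#(z)=\overline{g(\bar z)}$ on $V$, and define $\tilde g^\#$ in the same way. On $J$ the measure $\tilde\nu-\nu$ has the density
\[
f=\frac{1}{2\pi\ii}\big(g-g^\#-\tilde g+\tilde g^\#\big).
\]
Each of the four functions has degree at most $D$. By Lemma \ref{Lemma:Bezout}, $f$ has degree at most $D^4$. So $f$ either vanishes identically or has at most $D^4$ zeros.

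In total, at most $4D^2+(4D^2+1)D^4\le9D^6$ points divide $\R$ into open intervals on which $\tilde\nu-\nu$ has constant sign. Together with the points themselves, these form a partition of $\R$ into at most $19D^6$ intervals. Summing over the partition proves the claim.
\end{proof}

The following lemma is used only for the matrix-valued distributions.

\begin{lemma}\label{Lemma:Log}
If $|\tilde g(z)-g(z)|\le\varepsilon/\Im z$ on $\C^+$, then $\sup_J|\tilde\nu(J)-\nu(J)|\le CD^4\Lambda(\varepsilon)$, where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
We may assume that $0<\varepsilon\le1$. Fix $t\in\R$ that is not an atom of either measure. Put $f(z)=zg(t+z)$ and $\psi(y)=\Im f(\ii y)=y\,\Re g(t+\ii y)$, and note that $|f(\ii y)|\le1$. We claim that, for $0<\lambda\le1$,
\begin{equation}\label{Eq:Scales}
\int_{\{y>0\,:\,|\psi(y)|>\lambda\}}\frac{\dif y}{y}\le CD^4\log(\mathrm e/\lambda).
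\end{equation}

Let $n=2D$. Multiplying the equation of $g$ by $z^D$ gives $\sum_{i=0}^nz^iQ_i(f(z))=0$, where the $Q_i$ are polynomials of degree at most $n$, not all zero. Put
\[
c_i=\max_{|\zeta|\le2}|Q_i(\zeta)|,\qquad L=2n(n+1)(4n/\lambda)^n.
\]
Call $y>0$ good if $t\pm y$ are not exceptional points of $g$ and there is $i$ with $c_iy^i\ge Lc_jy^j$ for all $j\ne i$. If the last condition fails, two non-zero numbers $c_iy^i$ and $c_jy^j$ with $i\neq j$ have ratio in $[1/L,L]$. So the values that are not good have $\mathrm dy/y$-measure at most $n(n+1)\log L\le CD^4\log(\mathrm e/\lambda)$.

Let $y$ be good, with dominant index $i$, so that $c_i>0$. At the points of the open upper semicircle $|z|=y$ where $|f(z)|\le2$, the equation gives $|Q_i(f(z))|\le nc_i/L$. Suppose that $|f(z)-f(\ii y)|$ reaches $\lambda$ on this semicircle. Then $f$ takes values $\zeta_0,\ldots,\zeta_n$ there with $|\zeta_j-f(\ii y)|=j\lambda/n$. These values have modulus at most $2$ and mutual distances at least $\lambda/n$. Lagrange interpolation gives
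\[
c_i\le(n+1)(4n/\lambda)^n\,nc_i/L=c_i/2,
\]
a contradiction. Hence $|f(z)-f(\ii y)|<\lambda$ on the semicircle. Since $\Im g\le0$, the boundary values satisfy $\Im f(y)\le0\le\Im f(-y)$. Therefore $|\psi(y)|\le\lambda$, which proves \eqref{Eq:Scales}.

By Fubini's theorem, $\int_0^\infty\psi(y)\dif y/y=\pi\big(\nu((-\infty,t))-\frac12\big)$. Define $\tilde\psi$ from $\tilde g$ in the same way, so that $|\tilde\psi-\psi|\le\varepsilon$. Where $|\tilde\psi-\psi|>\lambda$, one of $|\psi|$ and $|\tilde\psi|$ exceeds $\lambda/2$. Thus \eqref{Eq:Scales} yields
\[
\pi\big|(\tilde\nu-\nu)((-\infty,t))\big|\le\int_0^\infty|\tilde\psi-\psi|\frac{\dif y}{y}\le\int_0^\varepsilon2CD^4\log(2\mathrm e/\lambda)\dif\lambda\le C'D^4\Lambda(\varepsilon).
\]
General intervals follow by taking differences and limits.
\end{proof}

\begin{proof}[{\bf Proof of Proposition \ref{Prop:Truncation}}]
Let $\delta=\cn{\kappa-\kappa^{(k)}}$ and $j>k$. Let $\theta$ be either $\kappa^{(j-1)}$ or $\kappa^{(j)}$. Then $\theta$ vanishes on words longer than $j$, so
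\[
(z\I-b_0-R_\theta(G))\,G=\I
\]
is a system of $m^2$ polynomial equations of degree at most $j$ in $(z,G)$. For $z\in\C^+$, the matrix $G_\theta(z\I-b_0)$ is its only solution in the open set $\calU$, and is therefore isolated. By Lemma \ref{Lemma:Bezout}, the Cauchy transforms of $F_\theta$ and of $v^*M_\theta v$, for every unit vector $v$, have degree at most $j^{m^2}$.

The two arrays differ only on words of length $j$, so
\[
\sum_w2^{|w|}\big|\kappa^{(j)}_w-\kappa_w^{(j-1)}\big|\le2^{-j}\delta .
\]
Lemmas \ref{Lemma:Burgers} and \ref{Lemma:Signs} now give
\[
\TV{F_{\kappa^{(j)}}-F_{\kappa^{(j-1)}}}\le19j^{6m^2}2^{-j}\delta .
\]
Using also Lemma \ref{Lemma:Log}, we get
\[
\TV{M_{\kappa^{(j)}}-M_{\kappa^{(j-1)}}}\le Cj^{10m^2}\Lambda(m2^{-j}\delta)\le Cm(j+1)j^{10m^2}2^{-j}\Lambda(\delta).
\]
Both bounds are summable in $j$. By Lemma \ref{Lemma:Burgers}, the Cauchy transforms of $M_{\kappa^{(j)}}$ converge to that of $M_\kappa$ as $j\to\infty$, so the measures converge weakly. We conclude by summing over $j>k$ and using lower semicontinuity.
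\end{proof}

\begin{proof}[{\bf Proof of Theorem \ref{Thm:Stability}}]
The distances are at most $2$, so we may assume that $\delta\le1$. We use an explicit form of the selfadjoint linearization trick, see \cite[Ch.~10]{MS17}.

Write $\Pi(x)=\sum_{0\le|w|\le q}C_w\otimes x_w$, where $x_w=x_{\alpha_1}\cdots x_{\alpha_k}$. Consider matrices of $d\times d$ blocks indexed by these words. Let $\mathbf N$ have the block $\I\otimes x_\alpha$ at each position $(w,w\alpha)$ and zeros elsewhere. Let $\mathbf e$ be the column with $\I$ at the empty word and zeros elsewhere, and let $\mathbf c$ be the column $(C_w)_w$. Then $\mathbf N$ is nilpotent and $\Pi(x)=\mathbf e^*(\I-\mathbf N)^{-1}\mathbf c$. For $t>0$ put
\[
\mathbf u=\begin{pmatrix}\mathbf e\\ \mathbf c/2\end{pmatrix},\qquad
\mathbf Q=-\begin{pmatrix}0&\I-\mathbf N^*\\ \I-\mathbf N&0\end{pmatrix},\qquad
\bL_t(x)=\begin{pmatrix}0&t\mathbf u^*\\ t\mathbf u&t^2\mathbf Q\end{pmatrix}.
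\]
The matrix $\mathbf Q$ is invertible, and $-\mathbf u^*\mathbf Q^{-1}\mathbf u=\frac12(\Pi(x)+\Pi(x)^*)=\Pi(x)$. Moreover $\bL_t(x)=b_0\otimes1+\sum_{\alpha\ge1}b_\alpha\otimes x_\alpha$, with Hermitian coefficients that do not depend on $x$. Their size is $m=d(1+2\sum_{k=0}^qr^k)$. Proposition \ref{Prop:Existence} and Proposition \ref{Prop:Truncation} with $k=1$ give, for every $t$,
\begin{equation}\label{Eq:Pencil}
\TV{F^{\bL_t(x)}-F^{\bL_t(s)}}\le C_m\delta,\qquad\TV{M^{\bL_t(x)}-M^{\bL_t(s)}}\le C_m\Lambda(\delta).
\end{equation}

Fix $z\in\C^+$. By the Schur complement formula, $(z\I_d\oplus0)-\bL_1(x)$ is invertible, and the upper left block of its inverse is $(z\I-\Pi(x))^{-1}$. With $\Theta_t=\I_d\oplus t^{-1}\I_{m-d}$ we therefore have
\[
(z\I-\bL_t(x))^{-1}=\Theta_t\big(z\Theta_t^2-\bL_1(x)\big)^{-1}\Theta_t\longrightarrow(z\I-\Pi(x))^{-1}\oplus0
\]
in norm as $t\to\infty$. Hence $M^{\bL_t(x)}\to M^{\Pi(x)}\oplus0$ and $F^{\bL_t(x)}\to\frac dmF^{\Pi(x)}$ vaguely. The same holds for $s$. By \eqref{Eq:Pencil} and lower semicontinuity, the two bounds hold with the constant $mC_m/d$.
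\end{proof}

We can now prove the central limit theorem.

\begin{proof}[{\bf Proof of Theorem \ref{Thm:CLT}}]
Let $\calA_j$ be the unital $*$-algebra generated by the entries of the matrices $\bZ_i^{(j)}$, $1\le i\le n$. Together with $\Mat{d}{\C}$, these matrices generate $\Mat{d}{\calA_j}$. Applying freeness over $\Mat{d}{\C}$ to elements of the form $\I\otimes y$, we see that the algebras $\calA_j$ are free with respect to $\varphi$.

\emph{A pointwise bound.} Suppose that $\EE\|\bZ\|^2<\infty$. Let $\xi_\alpha^{(j)}$ be obtained from $\bZ^{(j)}$ as $\xi_\alpha$ is obtained from $\bZ$. Almost surely
\[
\bS_N=\sum_\alpha b_\alpha\otimes x_\alpha,\qquad x_\alpha=\frac1{\sqrt N}\sum_{j=1}^N\xi^{(j)}_\alpha .
\]
Put $L_j=\|\bZ^{(j)}\|_*$ and
\[
\gamma_N=\sum_{\alpha,\alpha'}\Big|\frac1N\sum_{j=1}^N\varphi\big(\xi_\alpha^{(j)}\xi_{\alpha'}^{(j)}\big)-\delta_{\alpha,\alpha'}\Big|,\qquad
\lambda_N=\frac1{N^{3/2}}\sum_{j=1}^NL_j^3.
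\]
For fixed $\omega$ the tuples $\xi^{(j)}$ are centered and free, so their cumulants add. There are at most $4^k$ non-crossing partitions of $k$ points, and their M\"obius function is bounded by $4^k$ \cite{NS}. Hence $|\kappa_w(\xi^{(j)})|\le(16L_j)^{|w|}$. For $k\ge3$ this gives
\begin{equation}\label{Eq:Cumulants}
\sum_{|w|=k}4^k|\kappa_w(x)|\le(64r)^k\sum_{j=1}^N\Big(\frac{L_j}{\sqrt N}\Big)^k\le\big(64r\lambda_N^{1/3}\big)^k .
\end{equation}
If $64r\lambda_N^{1/3}\le\frac12$, it follows that
\begin{equation}\label{Eq:Delta}
\cn{\kappa(x)-\sigma}\le16\gamma_N+2(64r)^3\lambda_N .
\end{equation}
For each $p\in\mathcal P_q$ there is a selfadjoint $\Pi$ of degree at most $q$ with $p(\bS_N)=\Pi(x)$ and $p(\bY)=\Pi(s)$. Since $r\le d^2$, Theorem \ref{Thm:Stability} gives
\begin{equation}\label{Eq:Pointwise}
\Delta_q(\bS_N,\bY)\le C(\gamma_N+\lambda_N),\qquad\Delta_q^M(\bS_N,\bY)\le C\Lambda(\gamma_N+\lambda_N),
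\end{equation}
with $C=C(d,q)$. If instead $64r\lambda_N^{1/3}>\frac12$, then \eqref{Eq:Pointwise} holds after enlarging $C$, because both distances are at most $2$. Independence has not been used so far.

\emph{Part (a).} The variables $\varphi(\xi_\alpha^{(j)}\xi_{\alpha'}^{(j)})$, $j\ge1$, are independent, have mean $\delta_{\alpha,\alpha'}$ and are bounded by $L_j^2$. Since $\EE L_1^4\ge1$, we get
\[
(\EE\gamma_N^2)^{1/2}\le\frac{r^2(\EE L_1^4)^{1/2}}{\sqrt N}\le\frac{r^2\beta}{\sqrt N},\qquad
\EE\lambda_N=\frac{\EE L_1^3}{\sqrt N}\le\frac\beta{\sqrt N}.
\]
Now take expectations in \eqref{Eq:Pointwise}, using Jensen's inequality for $\Lambda$.

\emph{Part (b).} By the strong law of large numbers, almost surely $\gamma_N\to0$ and $N^{-1}\sum_{j\le N}L_j^2$ has a finite limit. The latter implies that $\max_{j\le N}L_j/\sqrt N\to0$, and hence that $\lambda_N\to0$. So \eqref{Eq:Pointwise} proves the first claim.

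One direction of the second claim follows from (a). For the other, suppose that $\sqrt N\Delta_q(\bS_N,\bY)$ is bounded in probability, and put $\zeta_j=\tau((\bZ^{(j)})^2)$. The span of $\bZ_1,\ldots,\bZ_n$ is finite-dimensional and $\tau$ is faithful. Thus there is a non-random $c$ such that
\begin{equation}\label{Eq:Equivalence}
\|\bZ^{(j)}\|^2\le c\,\zeta_j\qquad\text{for all }j.
\end{equation}
We have $\tau(\bS_N^2)=N^{-1}\sum_{j\le N}\zeta_j$ and $\tau(\bY^2)=\EE\zeta_1$. Also
\[
|\tau(\bS_N^2)-\tau(\bY^2)|\le\max(\|\bS_N\|,\|\bY\|)^2\,\Delta_q(\bS_N,\bY).
\]
By \eqref{Eq:Norm}, $\|\bS_N\|$ is bounded in probability. Hence the sums $N^{-1/2}\sum_{j\le N}(\zeta_j-\EE\zeta_1)$ are tight. Let $\chi(t)=|\EE\mathrm e^{\ii t\zeta_1}|^2=\EE\cos(t(\zeta_1-\zeta_2))$. By tightness there is $t>0$ with $\chi(t/\sqrt N)^N\ge\frac12$ for all $N$. Then $N(1-\chi(t/\sqrt N))\le\log2$, and Fatou's lemma gives $\EE(\zeta_1-\zeta_2)^2<\infty$. So $\EE\zeta_1^2<\infty$, and $\EE\|\bZ\|^4<\infty$ by \eqref{Eq:Equivalence}.

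\emph{Part (c).} The bounds \eqref{Eq:Norm} and \eqref{Eq:Equivalence} need no moment assumption. Here $\EE\zeta_1=\infty$, so $\tau(\bS_N^2)\to\infty$ almost surely. Moreover $\|\bS_N\|^2\le cC_d\,\tau(\bS_N^2)$. Whenever $\bS_N\ne0$, this implies
\[
F^{\bS_N}\big(\{t\mid t^2\ge\tau(\bS_N^2)/2\}\big)\ge\frac1{2cC_d}.
\]
By Fatou's lemma, $\liminf_N\EE F^{\bS_N}(\R\setminus[-T,T])\ge1/(2cC_d)$ for every $T$.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Moments}}]
For a Hermitian $H\in\Mat{d}{\C}$, the polynomial $p(X)=(HX^k+X^kH)/2$ belongs to $\mathcal P_k$. Comparing the first moments of $p(\bS_N)$ and $p(\bY)$ gives
\[
\big|\tr_d\big(H(E(\bS_N^k)-E(\bY^k))\big)\big|\le\|H\|\max(\|\bS_N\|,\|\bY\|)^k\,\Delta_k(\bS_N,\bY).
\]
By \eqref{Eq:Norm}, $\EE\|\bS_N\|^{2k}$ is bounded in $N$. We have $\EE\gamma_N^2=O(1/N)$ and $\EE\lambda_N^2\le\EE L_1^6/N$, so \eqref{Eq:Pointwise} gives $\EE\Delta_k(\bS_N,\bY)^2=O(1/N)$. Apply the Cauchy--Schwarz inequality and let $H$ run over a basis.
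\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Mixture}}]
Suppose first that $(a^{(j)})_j$ is ergodic. The bound \eqref{Eq:Pointwise} still holds, and Birkhoff's theorem replaces the strong law in the proof of (b). In general, decompose the law of $(a^{(j)})_j$ into ergodic components. Almost every component has finite second moments, and its covariance is the conditional covariance in the statement. The result follows by applying the ergodic case to each component.
\end{proof}

\begin{proof}[{\bf Proof of Corollary \ref{Cor:Higher}}]
Almost surely $\gamma_N+\lambda_N\to0$, so $\kappa_N$ is eventually admissible by \eqref{Eq:Delta}. Eventually also $64r\max_{j\le N}L_j/\sqrt N\le\frac12$. The first inequality in \eqref{Eq:Cumulants} and the strong law then give
\[
\cn{\kappa_N-\kappa_N^{(k)}}\le2(64r)^{k+1}N^{-(k+1)/2}\sum_{j=1}^NL_j^{k+1}=O\big(N^{-(k-1)/2}\big).
\]
Since $F^{\bS_N}=F_{\kappa_N}$ by Proposition \ref{Prop:Existence}, the claim follows from Proposition \ref{Prop:Truncation}.
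\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AEK} O. Ajanki, L. Erd\H{o}s and T. Kr\"uger, Stability of the matrix Dyson equation and random matrices with correlations, \emph{Probab. Theory Related Fields} 173 (2019).

\bibitem{And} G. W. Anderson, Preservation of algebraicity in free probability, preprint, 2014.

\bibitem{BM} M. Banna and T. Mai, Berry--Esseen bounds for the multivariate $\mathcal B$-free CLT and operator-valued matrices, arXiv:2105.02044.

\bibitem{BV} H. Bercovici and D. Voiculescu, Superconvergence to the central limit and failure of the Cram\'er theorem for free random variables, \emph{Probab. Theory Related Fields} 103 (1995).

\bibitem{BW} M. A. Berger and Y. Wang, Bounded semigroups of matrices, \emph{Linear Algebra Appl.} 166 (1992).

\bibitem{CFM} G. C\'ebron, M. Fathi and T. Mai, A note on existence of free Stein kernels, arXiv:1811.02926.

\bibitem{CG} G. P. Chistyakov and F. G\"otze, Rate of convergence in the entropic free CLT, arXiv:1112.5087.

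\bibitem{Diaz} M. Diaz, On random operator-valued matrices: operator-valued semicircular mixtures and central limit theorem, arXiv:1410.3500.

\bibitem{DJ} M. D\'iaz and A. Jaramillo, Non-commutative Stein's method: applications to free probability and sums of non-commutative variables, arXiv:2411.16103.

\bibitem{Heintz} J. Heintz, Definability and fast quantifier elimination in algebraically closed fields, \emph{Theoret. Comput. Sci.} 24 (1983).

\bibitem{HKM} J. W. Helton, I. Klep and S. McCullough, Proper analytic free maps, \emph{J. Funct. Anal.} 260 (2011).

\bibitem{HRS} J. W. Helton, R. Rashidi Far and R. Speicher, Operator-valued semicircular elements: solving a quadratic matrix equation with positivity constraints, \emph{Int. Math. Res. Not.} (2007).

\bibitem{MaS} M. Maejima and N. Sakuma, The Berry--Esseen estimate in the free central limit theorem, arXiv:2608.05866.

\bibitem{MS13} T. Mai and R. Speicher, Operator-valued and multivariate free Berry--Esseen theorems, arXiv:1202.2740.

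\bibitem{MS17} J. A. Mingo and R. Speicher, \emph{Free Probability and Random Matrices}, Springer, 2017.

\bibitem{NS} A. Nica and R. Speicher, \emph{Lectures on the Combinatorics of Free Probability}, Cambridge University Press, 2006.

\bibitem{Range} R. M. Range, \emph{Holomorphic Functions and Integral Representations in Several Complex Variables}, Springer, 1986.

\bibitem{SS} D. Shlyakhtenko and P. Skoufranis, Freely independent random variables with non-atomic distributions, \emph{Trans. Amer. Math. Soc.} 367 (2015).

\bibitem{Sp07} R. Speicher, On the rate of convergence and Berry--Esseen type theorems for a multivariate free central limit theorem, arXiv:0712.2974.

\bibitem{Voi} D. Voiculescu, Addition of certain non-commuting random variables, \emph{J. Funct. Anal.} 66 (1986).

\bibitem{Wang} J.-C. Wang, Local limit theorems in free probability theory, \emph{Ann. Probab.} 38 (2010).

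\end{thebibliography}

\end{document}
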